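# Sharp stability of multivariate extreme value distributions beyond lower orthants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two $d$-variate extreme value laws with nondegenerate Fréchet margins, zero locations and a common shape $\xi$. The distance between their distribution functions is known to be at most linear in the relative error between their scale functions. We prove that a linear bound also holds for the laws of all positively weighted sums, and of all weighted $\ell_p$ norms and quasi-norms. For fixed $\xi/p$, we find the exact order of the best constant. It is bounded in $d$ if $p>\xi$, of order $\log d$ if $p=\xi$, and of order $\sin(\pi p/(2\xi))^{-d}$ if $p<\xi$. Over all convex lower sets in a fixed dimension, the optimal Hölder exponent is $1/(d-1)$.

## 1. Introduction

Any model for multivariate extremes approximates the true dependence structure, and one needs to know how this error affects the probabilities of interest. Dependence can be described by the exponent measure of de Haan and Resnick [8], by the convex bodies of Molchanov [11], or by the scale function $\sigma$ of Fougères, Mercadier and Nolan [6].

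The main result of [6], its Theorem 2, concerns Fréchet vectors $X$ and $Y$ with shape $\xi$ and zero locations. Suppose that on the positive unit sphere both scale functions are at least $\sigma_0$, and that $|\sigma_X^\xi-\sigma_Y^\xi|\le\delta<\sigma_0^\xi$ there. Then
$$\sup_x|\mathbb P(X\le x)-\mathbb P(Y\le x)|\le 2\delta/\sigma_0^\xi. \tag{1}$$
This is the tool by which three classes of models are shown to be dense in [6].

For unit margins, Hashorva [9, Remark 3.2] computed the left side of (1) exactly, and his formula replaces $2$ by $1/e$. The question is therefore settled for lower orthants. Wasserstein bounds are given by Costacèque and Decreusefond [4] and in [9]. They require closeness of spectral measures or spectral representations, and not only of scale functions.

In applications, failure is usually defined through a function of the components, such as a weighted sum; see Coles and Tawn [2]. The effect of dependence on the far tail of a sum is studied by Barbe et al. [1] and by Mainik and Rüschendorf [10]. Inequality (1) does not cover such events, and for general distributions a bound on orthants gives no linear bound on half-spaces (Remark 1).

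Our goal is to keep the hypothesis of (1) and enlarge the class of events in its conclusion. We show that the linear bound holds simultaneously for all positively weighted sums and all thresholds, and likewise for weighted $\ell_p$ balls. No regularity of the spectral measures is needed. The best constant changes from bounded to logarithmic to exponential in $d$ as $p$ decreases through $\xi$ (Theorem 1). The known result is the endpoint $p=\infty$. We also give a logarithmic bound for the balls of all scale functions of shape $\xi$ (Theorem 2), and the optimal Hölder exponent for convex lower sets (Theorem 3).

Section 2 describes the law of a homogeneous function of a Fréchet vector. Section 3 states the stability results. All proofs are collected in Section 4.

## 2. Homogeneous functions of Fréchet vectors

Throughout, $d\ge2$, operations on vectors are componentwise, and $\Sigma(x)=x_1+\dots+x_d$. The simplex $\Delta=\{w\in\mathbb R_+^d:\Sigma(w)=1\}$ carries the measure $dw=dw_1\cdots dw_{d-1}$, of total mass $1/(d-1)!$.

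### 2.1. Scale function and exponent measure

A *scale function of shape* $\xi>0$ is a function on $\mathbb R_+^d$ of the form
$$\sigma(u)=\Big(\int_\Delta\bigvee_{i=1}^d w_iu_i^\xi\,H(dw)\Big)^{1/\xi}, \tag{2}$$
where $H$ is a finite measure and $\sigma(e_i)>0$ for all $i$. We write $X\sim\mathrm{Fr}(\xi,\sigma)$ if
$$\mathbb P(X\le x)=e^{-V(x)},\qquad V(x)=\sigma^\xi(x^{-1}),\qquad x>0.$$
The margins are *unit* if $\sigma(e_i)=1$ for all $i$.

We use the following facts from [15, Chapter 5]. The exponent function satisfies $V(x)=\mu([0,x]^c)$, where the exponent measure $\mu$ on $\mathbb R_+^d\setminus\{0\}$ is homogeneous of degree $-\xi$. Every such measure with $0<\mu(x_i>1)<\infty$ for all $i$ defines a Fréchet law. The vector $X$ is distributed as the maximum of a Poisson process with intensity $\mu$. If $\xi=1$, then $\mu$ is the image of $r^{-2}dr\,H(dw)$ under $(r,w)\mapsto rw$.

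For two Fréchet vectors with the same shape, put
$$\rho=\rho(X,Y)=\sup_{u\in\Delta}\Big|\log\frac{\sigma_X^\xi(u)}{\sigma_Y^\xi(u)}\Big|=\sup_{x>0}\Big|\log\frac{V_X(x)}{V_Y(x)}\Big|.$$
Under the hypothesis of (1), $\rho\le\log(1+\delta/\sigma_0^\xi)\le\delta/\sigma_0^\xi$. **Every upper bound below therefore holds with $\delta/\sigma_0^\xi$ in place of $\rho$.** Applying a map $x\mapsto(ax)^p$, with $a\in(0,\infty)^d$ and $p>0$, to both vectors changes the shape to $\xi/p$ and leaves $\rho$ unchanged.

The following perturbations are used for lower bounds.

**Lemma 1.** *Let $\psi$ be smooth with compact support in the relative interior of $\Delta$, and extend it homogeneously with degree $-\xi$. Let $\nu_\psi$ be the signed measure with density $-\partial_1\cdots\partial_d\psi$. If $V$ has exponent measure $\mu$ and $\mu+\nu_\psi\ge0$, then $V+\psi$ is the exponent function of a Fréchet law with the same margins.*

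### 2.2. An integral formula

Define
$$K_1(s)=\exp(-e^{-\xi s}),\qquad K_{j+1}=K_j+K_j'/j .$$
Each $K_j$ is $e^{-v}$ times a polynomial in $v=e^{-\xi s}$, so it is bounded with bounded derivatives. For $B\subset\{1,\dots,d\}$, write $\partial_B=\prod_{i\in B}\partial_i$. Sums over $\mathcal P$ run over the partitions of $\{1,\dots,d\}$, and $|\mathcal P|$ is the number of blocks.

**Proposition 1.** *Let $X\sim\mathrm{Fr}(\xi,\sigma)$. Let $N$ be positive, homogeneous of degree one, and of class $C^d$ up to the boundary on $\mathbb R_+^d\setminus\{0\}$. Then*
$$\mathbb P(N(X)\le1)=\sum_{\mathcal P}(-1)^{d+|\mathcal P|}(|\mathcal P|-1)!\int_\Delta K_{|\mathcal P|}\big(-\log[N(w)\sigma(w^{-1})]\big)\prod_{B\in\mathcal P}\frac{\partial_BN(w)}{N(w)}\,dw. \tag{3}$$
*In particular, if $W$ is uniform on $\Delta$, then*
$$\mathbb P(\Sigma(X)\le1)=\mathbb E\,K_d\big(-\log\sigma(W^{-1})\big). \tag{4}$$

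Unlike the density formula of [6, Proposition 1], these expressions contain no derivative of $\sigma$. This is why closeness of scale functions is enough. For $\xi>1$, the size of the kernel is as follows.

**Lemma 2.** *Let $\xi>1$ and $M=\sin(\pi/(2\xi))^{-d}$. There are $c,C>0$ depending only on $\xi$, and a real number $s_0=s_0(d,\xi)$, such that*
$$\int_{\mathbb R}|K_d'(s)|\,ds\ge cM,\qquad |K_d'(s_0+s)|\le\frac{CM\sqrt d}{1+d\,s^2}\quad(s\in\mathbb R).$$

### 2.3. Identities in law and anti-concentration

Let $Z$ have independent components with $\mathbb P(Z_i\le z)=e^{-1/z}$. Thus $Z\sim\mathrm{Fr}(1,\Sigma)$, and $Z^{-1}=RW$, where $R$ has the Gamma$(d)$ law and is independent of $W$.

For $0<\beta<1$, let $S_\beta$ be a positive stable variable with $\mathbb Ee^{-tS_\beta}=e^{-t^\beta}$, independent of everything else. Let $g_\beta$ be its density. The density of $\beta\log S_\beta$ has the finite maximum
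$$\kappa(\beta)=\beta^{-1}\max_{t>0}t\,g_\beta(t).$$
For example, $\kappa(1/2)=\sqrt{2/(\pi e)}$. We also set $\kappa(0)=1/e$.

**Lemma 3.** *Let $X\sim\mathrm{Fr}(\xi,\sigma)$, in any dimension.*

(a) *If $\xi=1$ and $\tilde X\sim\mathrm{Fr}(1,N)$, then $N(X)\overset{\rm law}=\sigma(\tilde X)$. In particular, $\Sigma(X)\overset{\rm law}=\sigma(Z)$.*

(b) *If $\xi<1$, then $\Sigma(X)\overset{\rm law}=S_\xi\,\sigma(Z)$.*

(c) *If $\xi>1$, then $\sigma(Z)\overset{\rm law}=S_{1/\xi}^{1/\xi}\,\Sigma(X)$.*

The lemma combines two classical devices. One is the passage from lower orthants to Laplace transforms, familiar from the theory of stochastic orders (see [3, Section 3]). The other is mixing with positive stable variables, as in [7].

**Lemma 4.** *Let $X\sim\mathrm{Fr}(1,\sigma)$, and let $N$ be a scale function of shape $1$. For all $t,\eta>0$,*
$$\mathbb P\big(t\le N(X)\le e^\eta t\big)\le50(2+\log d)\,\eta .$$

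## 3. Metrics beyond lower orthants

In this section $X\sim\mathrm{Fr}(\xi,\sigma_X)$ and $Y\sim\mathrm{Fr}(\xi,\sigma_Y)$.

### 3.1. Weighted sums and $\ell_p$ balls

For $0<p\le\infty$, define
$$D_p(X,Y)=\sup_{a\in(0,\infty)^d,\ t>0}\big|\mathbb P(\|aX\|_p\le t)-\mathbb P(\|aY\|_p\le t)\big|.$$
Then $D_\infty$ is the left side of (1), and $D_1$ compares all positively weighted sums.

Consider the smallest constant $C$ such that $D_p\le C\rho$ for all pairs of shape $\xi$ in dimension $d$. By the invariance of $\rho$, it depends only on $d$ and $\alpha=\xi/p$. Denote it by $C_d(\alpha)$.

**Proposition 2.** *For $\alpha>0$,*
$$C_d(\alpha)=\frac1\alpha\sup_\sigma\ \mathbb E\big|K_d'\big(-\log\sigma(W^{-1})\big)\big|, \tag{5}$$
*where $K_d$ and the scale functions $\sigma$ have shape $\alpha$. The best constant is the same if $X$ and $Y$ are required to have unit margins.*

We can now state the main theorem.

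**Theorem 1.** *Let $\xi>0$, $0<p\le\infty$ and $\alpha=\xi/p$. Then $C_d(\alpha)<\infty$, so that under the hypothesis of (1),*
$$D_p(X,Y)\le C_d(\alpha)\,\rho\le C_d(\alpha)\,\delta/\sigma_0^\xi .$$
*The best constant behaves as follows.*

(a) *If $0\le\alpha<1$, then $C_d(\alpha)\le\kappa(\alpha)$ for all $d$, and $C_d(\alpha)\to\kappa(\alpha)$ as $d\to\infty$.*

(b) *There is a universal $c>0$ such that $c\log d\le C_d(1)\le50(2+\log d)$ for all $d$.*

(c) *If $\alpha>1$, there are $c,C>0$ depending only on $\alpha$ such that, for all $d$,*
$$c\Big(\sin\frac{\pi}{2\alpha}\Big)^{-d}\le C_d(\alpha)\le C\Big(\sin\frac{\pi}{2\alpha}\Big)^{-d}.$$

For weighted sums with $\xi=1/2$, the constant is below $0.49$ in every dimension. With $\xi=2$, it is of order $2^{d/2}$.

**Corollary 1.** *For $0<p\le\infty$, one has $D_p(X,Y)\le e\,(1+C_d(\xi/p))\,D_\infty(X,Y)$.*

Thus, in a fixed dimension, any rate of uniform approximation of the distribution function by Fréchet laws of the same shape passes to all positively weighted sums. This applies to the discrete, generalized logistic and piecewise polynomial classes of [6].

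**Remark 1.** Corollary 1 fails for general distributions. On $[0,1]^d$, compare the uniform density with $1+\sin(2\pi n\Sigma(x))$. The distribution functions differ by at most $(\pi n)^{-d}$, while those of the sums differ by order $1/n$.

Positivity of the weights is also needed. For $X=(Z_1,Z_1)$ and $Y=(e^\varepsilon Z_1,Z_1)$, we have $\rho=\varepsilon$, but $\mathbb P(X_1\le X_2)=1$ and $\mathbb P(Y_1\le Y_2)=0$.

### 3.2. Balls of scale functions

For $p\ge\xi$, the map $x\mapsto\|ax\|_p$ is itself a scale function of shape $\xi$, that of a logistic model. The logarithmic bound extends to every scale function. When $\xi=1$, these include all sums of maxima over groups of coordinates that cover $\{1,\dots,d\}$ and may overlap.

**Theorem 2.** *Let $N$ be a scale function of shape $\xi$. For every $t>0$,*
$$\mathbb P(N(X)\le e^{-\rho/\xi}t)\le\mathbb P(N(Y)\le t)\le\mathbb P(N(X)\le e^{\rho/\xi}t) \tag{6}$$
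*and*
$$|\mathbb P(N(X)\le t)-\mathbb P(N(Y)\le t)|\le50(2+\log d)\,\rho. \tag{7}$$

By (6), the quantiles of $N(X)$ and $N(Y)$ agree within a factor $e^{\rho/\xi}$, at every level and in every dimension. By Theorem 1(b), the order $\log d$ in (7) is optimal.

### 3.3. Convex lower sets

A set $A\subset\mathbb R_+^d$ is a *lower set* if $[0,x]\subset A$ whenever $x\in A$. Let $D_{\rm conv}(X,Y)$ be the supremum of $|\mathbb P(X\in A)-\mathbb P(Y\in A)|$ over the compact convex lower sets with nonempty interior.

Formula (3) gives a linear bound for each fixed smooth set. For $d\ge3$, no linear bound holds over the whole class.

**Theorem 3.** *There are $c,C>0$ depending only on $d$ and $\xi$ such that, for $0<\varepsilon\le1$,*
$$c\,\varepsilon^{1/(d-1)}\le\sup\{D_{\rm conv}(X,Y):\rho(X,Y)\le\varepsilon\}\le C\,\varepsilon^{1/(d-1)}.$$
*The lower bound holds even for pairs with unit margins.*

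For comparison, the classical passage from boxes to convex sets for the uniform measure on a cube has exponent $1/d$; see Niederreiter and Wills [12].

## 4. Proofs

**Proof of Lemma 1.** The density of $\nu_\psi$ is continuous and homogeneous of degree $-\xi-d$, so it is integrable away from the origin. Fix $x>0$. Multiply $\psi$ by a smooth cutoff that vanishes near $0$ and equals $1$ outside $[0,x/2]$. The product $\tilde\psi$ is smooth on $\mathbb R_+^d$ and vanishes near the coordinate hyperplanes. Hence $\int_{[0,y]}\partial_1\cdots\partial_d\tilde\psi=\tilde\psi(y)$ for all $y>0$.

It follows that $\nu_\psi([0,rx]\setminus[0,x])=\psi(x)-\psi(rx)$ for $r>1$. Letting $r\to\infty$ gives $\nu_\psi([0,x]^c)=\psi(x)$. So $\mu+\nu_\psi$ has exponent function $V+\psi$. If one coordinate is fixed and the others tend to infinity, $\psi(x)$ is eventually zero, so the margins are unchanged. ∎

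**Proof of Proposition 1.** Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[1+\varepsilon,\infty)$. The function $\phi=\chi\circ N$ is $C^d$ with compact support in $\mathbb R_+^d$, so $\phi(y)=(-1)^d\int_{x\ge y}\partial_1\cdots\partial_d\phi(x)\,dx$. By Fubini's theorem and the chain rule,
$$\mathbb E\phi(X)=(-1)^d\sum_{\mathcal P}\int_{\mathbb R_+^d}e^{-V(x)}\chi^{(|\mathcal P|)}(N(x))\prod_{B\in\mathcal P}\partial_BN(x)\,dx .$$
Substitute $x=rw/N(w)$ with $w\in\Delta$, so that $dx=r^{d-1}N(w)^{-d}dr\,dw$. Put $s=-\log[N(w)\sigma(w^{-1})]$. Then $e^{-V(x)}=K_1(s+\log r)$. Since $\partial_BN$ is homogeneous of degree $1-|B|$, the integral for a partition with $j$ blocks equals
$$\int_\Delta\prod_{B\in\mathcal P}\frac{\partial_BN(w)}{N(w)}\int_0^\infty\chi^{(j)}(r)\,r^{j-1}K_1(s+\log r)\,dr\,dw .$$

For smooth $f$ we have the operator identity
$$\frac{d^{j-1}}{dr^{j-1}}\big(r^{j-1}f\big)=\prod_{i=1}^{j-1}\Big(i+r\frac d{dr}\Big)f,$$
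as one checks on powers of $r$. After $j-1$ integrations by parts, the inner integral is therefore
$$(-1)^j(j-1)!\int_0^\infty(-\chi'(r))\,K_j(s+\log r)\,dr .$$
Here $-\chi'$ is a probability density on $[1,1+\varepsilon]$. Letting $\varepsilon\to0$ gives (3) by dominated convergence. For $N=\Sigma$, only the partition into singletons contributes, which gives (4). ∎

**Proof of Lemma 2.** Constants in this proof depend only on $\xi$. The function $K_1'$ is the density of $\xi^{-1}\log Z_1$. The recursion for $K_j$ gives
$$\hat k(\omega):=\int K_d'(s)e^{-i\omega s}ds=\Gamma(1+i\omega/\xi)\prod_{j=1}^{d-1}\Big(1+\frac{i\omega}j\Big)=\frac{\Gamma(1+i\omega/\xi)\,\Gamma(d+i\omega)}{\Gamma(1+i\omega)\,\Gamma(d)} .$$
We use Stirling's estimates, which hold uniformly on $\operatorname{Re}z\ge1$. With $\Psi=\Gamma'/\Gamma$, they read
$$|\Gamma(z)|\asymp|z^{z-1/2}e^{-z}|,\qquad\Psi(z)=\log z+O(1/|z|),\qquad\Psi'(z)=O(1/|z|).$$

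*The modulus.* Put $\theta=\frac\pi2(1-1/\xi)\in(0,\pi/2)$. For $\tau\ge0$, the first estimate gives
$$|\hat k(d\tau)|\asymp(1+\tau^2)^{-1/4}e^{d\varphi(\tau)},\qquad\varphi(\tau)=\tfrac12\log(1+\tau^2)-\tau\arctan\tau+\theta\tau .$$
Since $\varphi'(\tau)=\theta-\arctan\tau$, the maximum of $\varphi$ is at $\tau_*=\tan\theta$, and
$$\varphi(\tau)\le\varphi(\tau_*)-c\min(|\tau-\tau_*|^2,|\tau-\tau_*|).$$
Moreover $e^{d\varphi(\tau_*)}=(\cos\theta)^{-d}=M$. Write $\omega_*=d\tau_*$ and $y=|\omega-\omega_*|/\sqrt d$. We obtain
$$|\hat k(\omega_*)|\ge cM,\qquad|\hat k(\omega)|\le CMe^{-cy}\quad(\omega\ge0). \tag{8}$$
The first inequality proves the first claim of the lemma.

*The logarithmic derivative.* Let
$$L(\omega)=\frac{\hat k'(\omega)}{\hat k(\omega)}=\frac i\xi\Psi(1+i\omega/\xi)+i\Psi(d+i\omega)-i\Psi(1+i\omega).$$
Then $|L'(\omega)|\le C/(1+\omega)$ for $\omega\ge0$, and
$$\operatorname{Re}L(\omega_*)=-\frac\pi{2\xi}-\arctan\tau_*+\frac\pi2+O(1/d)=O(1/d).$$
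Set $s_0=-\operatorname{Im}L(\omega_*)$ and $q(\omega)=\hat k(\omega)e^{i\omega s_0}$. Then $q'=(L+is_0)q$ and $q''=[(L+is_0)^2+L']q$.

For $\omega\ge\omega_*/2$, we have $|L'|\le C/d$, and hence $|L+is_0|\le C(1+y)/\sqrt d$. For $0\le\omega<\omega_*/2$, we have $|L'|\le C$, $|L+is_0|\le C\log d$ and $y\ge c\sqrt d$. In both cases (8) gives
$$|q''(\omega)|\le CMd^{-1}(1+y)^4e^{-cy}.$$
Since $q(-\omega)=\overline{q(\omega)}$, it follows that $\int|q|\le CM\sqrt d$ and $\int|q''|\le CM/\sqrt d$. Both $q$ and $q'$ vanish at infinity. Fourier inversion, used directly and after two integrations by parts, yields
$$|K_d'(s_0+s)|\le CM\min\Big(\sqrt d,\frac1{\sqrt d\,s^2}\Big).$$
This proves the second claim. ∎

**Proof of Lemma 3.** For (a), take $X$ and $\tilde X$ independent. Conditioning on each in turn gives, for $t>0$,
$$\mathbb Ee^{-tN(X)}=\mathbb P(tX_i\tilde X_i\le1\text{ for all }i)=\mathbb Ee^{-t\sigma(\tilde X)}.$$
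For arbitrary $\xi$, the same computation with $\tilde X=Z$ gives
$$\mathbb Ee^{-t\Sigma(X)}=\mathbb Ee^{-t^\xi\sigma^\xi(Z)}.$$
If $\xi<1$, the right side equals $\mathbb E\exp(-tS_\xi\sigma(Z))$. If $\xi>1$, the left side equals $\mathbb E\exp(-t^\xi S_{1/\xi}\Sigma(X)^\xi)$. Uniqueness of Laplace transforms proves all three statements. ∎

**Proof of Lemma 4.** Let $H$ and $H_N$ be the measures representing $\sigma$ and $N$ in (2). We may assume that $H_N=\sum_{j=1}^nh_j\delta_{w_j}$ with all $h_j>0$. Indeed, weak approximation of $H_N$ by such measures gives pointwise convergence of the functions $N$. The bound passes to the limit for open intervals, and then to closed intervals by enlarging them.

Multiplying $N$ by a constant, we may also assume that $\sum_jr_j=1$, where $r_j=h_j\sigma(w_j)$. Put $Q_j=h_j\bigvee_iw_{j,i}X_i$ and $T=N(X)=\sum_jQ_j$. By [6, Lemma 3], $Q$ is a Fréchet vector of shape $1$. Its scale function $\sigma_Q$ has marginal scales $r_j$.

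*Step 1: log-concavity.* By Lemma 3(a) in dimension $n$, $T$ has the law of $\sigma_Q(Z)=\sigma_Q(W^{-1})/R$. So its distribution function $F$ is positive on $(0,\infty)$, with a continuous density $f$. It suffices to prove that $tf(t)\le50(2+\log d)$ for all $t>0$.

The function $z\mapsto\sigma_Q(e^z)$ is an integral of log-convex functions, hence log-convex. The set $\{(z,s):\sigma_Q(e^z)\le e^s\}$ is therefore convex. Also, $\log Z$ has a log-concave density. Marginals of log-concave functions are log-concave by Prékopa's theorem [14], so $s\mapsto\log F(e^s)$ is concave. Consequently
$$\frac{tf(t)}{F(t)}\le\frac{\log(F(t)/F(t'))}{\log(t/t')},\qquad0<t'<t. \tag{9}$$

*Step 2: $f\le12$.* Let $Q'$ be an independent copy of $Q$, with sum $T'$, and let $J=\sum_j(Q_j\wedge Q_j')$. By max-stability,
$$T+T'-J=\sum_j(Q_j\vee Q_j')\overset{\rm law}=2T .$$
Each $r_j/(Q_j\wedge Q_j')$ is distributed as $E\vee E'$, where $E$ and $E'$ are independent standard exponential variables. Jensen's inequality for the convex function $x\mapsto e^{1/(2x)}$, with weights $r_j$, gives
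$$\mathbb Ee^{1/(2J)}\le\mathbb Ee^{(E\vee E')/2}=8/3 .$$

Fix $t$, and put $\lambda=-\log F(t)$ and $\varepsilon=1/(4(1+\lambda))$. By Markov's inequality, $\mathbb P(J<\varepsilon)\le\frac83e^{-2}F(t)^2$. Hence
$$F(t-\varepsilon/2)\ge\mathbb P(T\le t,\ T'\le t,\ J\ge\varepsilon)\ge\big(1-\tfrac83e^{-2}\big)F(t)^2\ge F(t)^2/e .$$
In particular $t'=t-\varepsilon/2$ is positive. Since $\log(t/t')\ge\varepsilon/(2t)$, inequality (9) gives
$$f(t)\le\frac{2(1+\lambda)}\varepsilon e^{-\lambda}=8(1+\lambda)^2e^{-\lambda}\le32/e<12 .$$

*Step 3: the median.* Represent $X$ as the maximum of a Poisson process with intensity $\mu$. By Fubini's theorem,
$$\mu(N>r)=r^{-1}\int N\,dH=r^{-1}\int\sigma\,dH_N=r^{-1}.$$
So the values of $N$ at the Poisson points, in decreasing order, are $1/R_1,1/R_2,\dots$, where $R_k$ has the Gamma$(k)$ law. The vector $X$ is the maximum of at most $d$ of the points, and $N(x\vee y)\le N(x)+N(y)$. Thus $T\le\sum_{k=1}^d1/R_k$.

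Now $\mathbb P(1/R_1>4)\le1/4$, and $\mathbb E\sum_{k=2}^d1/R_k=\sum_{k=1}^{d-1}1/k\le1+\log d$. Markov's inequality gives $F(t_0)\ge1/2$ for $t_0=4(2+\log d)$.

If $t\le25t_0/24$, Step 2 gives $tf(t)\le50(2+\log d)$. If $t>25t_0/24$, inequality (9) with $t'=t_0$ gives $tf(t)\le\log2/\log(25/24)<17$. ∎

**Proof of Proposition 2.** Replace $X$ and $Y$ by $(aX/t)^p$ and $(aY/t)^p$. By (4), $C_d(\alpha)$ is the Lipschitz constant, with respect to $\rho$, of
$$I(V)=\mathbb E\,K_d\big(-\alpha^{-1}\log V(W)\big)$$
on the exponent functions of shape $\alpha$. Denote the right side of (5) by $C^*$. It is finite because $K_d'$ is bounded.

*Upper bound.* Assume $\rho>0$, and consider the exponent functions
$$V_t=\frac{\sinh((1-t)\rho)\,V_X+\sinh(t\rho)\,V_Y}{\sinh\rho},\qquad0\le t\le1 .$$
This is a standard geodesic for Thompson's metric on a cone; see Nussbaum [13]. Direct computation gives
$$\rho V_t-\partial_tV_t=\frac\rho{\sinh\rho}\big(e^{(1-t)\rho}V_X-e^{-t\rho}V_Y\big)\ge0,$$
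$$\rho V_t+\partial_tV_t=\frac\rho{\sinh\rho}\big(e^{t\rho}V_Y-e^{-(1-t)\rho}V_X\big)\ge0 .$$
Hence $|\partial_t\log V_t|\le\rho$, and so $|\partial_tI(V_t)|\le C^*\rho$. Integrating in $t$ shows that $C_d(\alpha)\le C^*$.

*Lower bound.* Fix $V$ and $\eta>0$, and put $\tilde V(x)=V(x)+\eta(\sum_ix_i^{-2\alpha})^{1/2}$. The added term is a logistic exponent function, whose exponent measure has a positive continuous density on $(0,\infty)^d$.

Let $\psi$ be as in Lemma 1, with degree $-\alpha$ and $|\psi|\le\tilde V$. By compactness and homogeneity, the logistic measure dominates $\varepsilon|\nu_\psi|$ for small $\varepsilon>0$. So $\tilde V+\varepsilon\psi$ is an exponent function with the same margins as $\tilde V$, at distance $\rho\le-\log(1-\varepsilon)$ from it. Letting $\varepsilon\to0$ gives
$$C_d(\alpha)\ge\frac1\alpha\Big|\mathbb E\Big[K_d'\big(-\alpha^{-1}\log\tilde V(W)\big)\frac{\psi(W)}{\tilde V(W)}\Big]\Big| .$$
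The function $\tilde V$ is continuous and positive in the interior of $\Delta$. The ratios $\psi/\tilde V$ therefore approximate, in $L^1(\Delta)$, every measurable function bounded by $1$. Approximate the sign of the first factor, let $\eta\to0$, and take the supremum over $V$. This gives $C_d(\alpha)\ge C^*$.

The two laws in each pair used here have the same margins. Their marginal scales can be absorbed into the weights $a$, which proves the last assertion. ∎

**Proof of Theorem 1.** If $\alpha=0$, the constant is the Lipschitz constant of $s\mapsto\exp(-e^s)$. This is $1/e$, and it is approached when $Y$ is a scalar multiple of $X$. From now on $\alpha>0$, and finiteness follows from Proposition 2. As in that proof, we take $\xi=\alpha$ and consider the event $\{\Sigma\le1\}$.

(a) Let $\Phi$ be the distribution function of $\alpha\log S_\alpha$. Its Lipschitz constant is $\kappa(\alpha)$. By Lemma 3(b),
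$$\mathbb P(\Sigma(X)\le1)=\mathbb E\,\Phi\big(-\log\sigma_X^\alpha(Z)\big),$$
which proves the upper bound.

For the lower bound, take $\sigma_X^\alpha(u)=e^{-s}\sum_iu_i^\alpha/(d\,\Gamma(1-\alpha))$, and define $\sigma_Y$ in the same way with $s'\ne s$. Then $\rho=|s-s'|$. Since $\mathbb EZ_1^\alpha=\Gamma(1-\alpha)$, the law of large numbers gives
$$\liminf_{d\to\infty}C_d(\alpha)\ge\frac{|\Phi(s)-\Phi(s')|}{|s-s'|}.$$
The supremum of the right side is $\kappa(\alpha)$.

(b) By Lemma 3(a), $\Sigma(X)$ and $\Sigma(Y)$ have the laws of $\sigma_X(Z)$ and $\sigma_Y(Z)$, whose ratio lies in $[e^{-\rho},e^\rho]$. Lemma 4 with $N=\Sigma$ gives the upper bound.

For the lower bound, take $X=Z/(d\log d)$ and $Y=Z/(d(1+\log d))$, so that $\rho\le1/\log d$. We have $\mathbb P(Z_1>z)\sim1/z$, and $\mathbb E[Z_1;Z_1\le d]-\log d$ converges. By the stable limit theorem [5, Section XVII.5], $\Sigma(Z)/d-\log d$ converges in law to a nondegenerate $1$-stable variable $\Lambda$. Its law is continuous with support $\mathbb R$. Thus
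$$\mathbb P(\Sigma(Y)\le1)-\mathbb P(\Sigma(X)\le1)\to\mathbb P(0<\Lambda\le1)>0 .$$
This proves the bound for large $d$. Since $C_d(1)>0$ for each $d$, it holds for all $d$ after decreasing $c$.

(c) *Upper bound.* Fix $\sigma$ and put $U=\log\sigma(W^{-1})$. By Lemma 3(c), the variable $U-\log R=\log\sigma(Z)$ has a density bounded by $\kappa(1/\alpha)$. By the central limit theorem, there is a universal $C_0$ such that $\mathbb P(|\log(R/d)|\le C_0/\sqrt d)\ge1/2$ for all $d$. Since $R$ and $U$ are independent, every interval $J$ of length $1/\sqrt d$ satisfies
$$\mathbb P(U\in J)\le2(1+2C_0)\,\kappa(1/\alpha)/\sqrt d .$$
Partition the line into such intervals and apply Lemma 2. This gives
$$\mathbb E|K_d'(-U)|\le C\sum_{n\in\mathbb Z}\frac{M\sqrt d}{1+n^2}\cdot\frac1{\sqrt d}\le C'M,$$
uniformly in $\sigma$. The upper bound follows from (5).

*Lower bound.* Let $U_0=\log\max_iW_i^{-1}=\log\max_iZ_i+\log R$. Since $\max_iZ_i$ has the law of $d\,Z_1$, the variables $U_0-2\log d$ form a tight family. By this and Lemma 2, there is $A$ depending only on $\alpha$ such that
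$$\mathbb P(|U_0-2\log d|\le A)\ge\tfrac12,\qquad\int_{|s-s_0|\le A}|K_d'(s)|\,ds\ge\tfrac12cM .$$
Let $J=s_0+2\log d+[-2A,2A]$. By Fubini's theorem,
$$\int_J\mathbb E|K_d'(b-U_0)|\,db\ge cM/4 .$$
So the expectation is at least $cM/(16A)$ for some $b$. Taking $\sigma(u)=e^{-b}\max_iu_i$ in (5) completes the proof. ∎

**Proof of Corollary 1.** Along any ray in $(0,\infty)^d$, the ratio $r\ge1$ of the larger exponent function to the smaller is constant. At the point where the larger equals $1$, the distribution functions differ by $e^{-1/r}-e^{-1}\ge(1-1/r)/e$. Therefore
$$eD_\infty\ge1-e^{-\rho}\ge\rho/(1+\rho).$$
On the other hand, $D_p\le C_d(\alpha)\rho$ and $D_p\le1$ together give $(1+\rho)D_p\le(1+C_d(\alpha))\rho$. ∎

**Proof of Theorem 2.** Replace $X$ and $Y$ by $X^\xi$ and $Y^\xi$, and $N$ by $x\mapsto N^\xi(x^{1/\xi})$. This reduces the statement to $\xi=1$. By Lemma 3(a), $N(X)$ and $N(Y)$ have the laws of $\sigma_X(\tilde X)$ and $\sigma_Y(\tilde X)$ for the same vector $\tilde X$. The ratio of these two variables lies in $[e^{-\rho},e^\rho]$, which proves (6). Then (7) follows from Lemma 4. ∎

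**Proof of Theorem 3.** Constants in this proof depend only on $d$ and $\xi$. Since the $K_j$ are Lipschitz, replacing $X$ by $Y$ changes the term indexed by $\mathcal P$ in (3) by at most
$$C\int_\Delta\Big|\log\frac{V_X(w)}{V_Y(w)}\Big|\prod_{B\in\mathcal P}\frac{|\partial_BN(w)|}{N(w)}\,dw. \tag{10}$$

*Upper bound.* We first control dilations. For $\eta>0$, let $X'$ be independent of $X$, with exponent function $(e^{\xi\eta}-1)V_X$. Then $X\vee X'$ has the law of $e^\eta X$, and $\mathbb P(X_i'>X_i)=1-e^{-\xi\eta}$. For every Borel set $A$, it follows that
$$|\mathbb P(e^\eta X\in A)-\mathbb P(X\in A)|\le d\,\xi\,\eta. \tag{11}$$

Now let $A=\{N\le1\}$ be a compact convex lower set with nonempty interior and gauge $N$. Rescaling the coordinates preserves $\rho$, so assume $N(e_i)=1$ for all $i$. Then $x\mapsto N(|x|)$ is a norm on $\mathbb R^d$ lying between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Its restriction $n$ to the hyperplane $\{\Sigma=1\}$ is convex, $C$-Lipschitz and at least $1/d$.

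For $0<h\le1$, let $n_h$ be the convolution of $n$, within this hyperplane, with a fixed smooth compactly supported probability density scaled by $h$. Then $n_h\ge1/d$ and $|n_h-n|\le Ch$. Moreover,
$$\sup_\Delta|\nabla^jn_h|\le Ch^{1-j}\quad(1\le j\le d),\qquad\int_\Delta|\nabla^jn_h|\le Ch^{2-j}\quad(2\le j\le d).$$
The first bound follows from the Lipschitz property. For the second, the Hessian of $n$ is a positive semidefinite matrix of measures, so it is dominated by its trace. Integrating the trace against a cutoff and using the Lipschitz bound shows that its mass on a fixed neighbourhood of $\Delta$ is at most $C$. The other $j-2$ derivatives fall on the mollifier.

Put $N_h(x)=\Sigma(x)\,n_h(x/\Sigma(x))$. Then $|\partial_BN_h|\le Ch^{1-|B|}$ on $\Delta$, and $\int_\Delta|\partial_BN_h|\le Ch^{2-|B|}$ when $|B|\ge2$. If $\mathcal P$ has a block of size at least two, use the integral bound for that block and the uniform bound for the others. Then (10) is at most
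$$C\rho h^{|\mathcal P|+1-d}\le C\rho h^{2-d}.$$
For the partition into singletons, (10) is at most $C\rho\le C\rho h^{2-d}$.

Finally, $e^{-Ch}A\subset\{N_h\le1\}\subset e^{Ch}A$. Applying (11) to both vectors gives
$$|\mathbb P(X\in A)-\mathbb P(Y\in A)|\le C(h+\rho h^{2-d}).$$
For $\rho\le\varepsilon$, the choice $h=\varepsilon^{1/(d-1)}$ proves the upper bound.

*Lower bound: the set.* Let $b=d^{-1}(1,\dots,1,1-d)$. Fix a smooth convex function $g$ on $\mathbb R$ with $g(y)=|y|$ for $|y|\ge1$. For $0<h\le1$, now define
$$N_h(x)=\Sigma(x)\,(1+h\,g(y)),\qquad y=\frac{\langle b,x\rangle}{h\,\Sigma(x)} .$$
This function is convex, being the perspective of a convex function composed with a linear map. Since $|g'|\le1$ and $g(y)-yg'(y)\ge0$,
$$\partial_iN_h=1+h(g(y)-yg'(y))+b_ig'(y)\ge1-|b_i|>0 .$$
Also $1\le N_h\le2$ on $\Delta$. So $\{N_h\le1\}$ is a compact convex lower set with nonempty interior.

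Let $T_h=\{w\in\Delta:|\langle b,w\rangle|\le h\}$. This slab has volume at most $Ch$, and its middle hyperplane passes through the centre of $\Delta$. On $\Delta$, the derivatives of $N_h$ of order $j\ge1$ are $O(h^{1-j})$, and those of order at least two vanish outside $T_h$. The chain rule gives
$$m_h(w):=\partial_1\cdots\partial_dN_h(w)=h^{1-d}\,b_1\cdots b_d\;g^{(d)}(\langle b,w\rangle/h)+O(h^{2-d}).$$
Fix a smooth $\zeta\ge0$ with compact support in the interior of $\Delta$, equal to $1$ near the centre. The function $g''$ is nonzero and compactly supported, so $g^{(d)}\not\equiv0$. For small $h$, therefore,
$$h^{2d-2}\int_\Delta\zeta\,m_h^2\,dw\ge ch. \tag{12}$$

*Lower bound: the laws.* Put $\psi=h^{2d-2}\zeta\,m_h$ on $\Delta$, and extend it with degree $-\xi$. On $\Delta$ we have $|\psi|\le Ch^{d-1}$ and $|\partial_1\cdots\partial_d\psi|\le C/h$, and both functions vanish outside $T_h$. By homogeneity, $|\nu_\psi|(\Sigma>1)\le C$.

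Let $\mu_0$ be the exponent measure of $\sum_ix_i^{-\xi}$. Define $X$ and $Y$ by
$$\mu_X=\mu_0+|\nu_\psi|,\qquad\mu_Y=\mu_X+\nu_\psi .$$
By Lemma 1, they have the same margins and $V_Y-V_X=\psi$. Both measures dominate $\mu_0$, so $V_X,V_Y\ge1$ on $\Delta$, and $\rho\le Ch^{d-1}$. On the support of $\zeta$, both exponent functions are at most $C$, because $[0,w]^c\subset\{\Sigma>\min_iw_i\}$.

Apply (3) with $N=N_h$ to both vectors and subtract. The integrand of (10) vanishes outside $T_h$. So each partition with at least two blocks contributes at most
$$Ch^{d-1}\cdot h\cdot h^{|\mathcal P|-d}\le Ch^2 .$$
Up to sign, the partition with one block contributes
$$\int_\Delta\frac{m_h}{N_h}\Big(e^{-N_h^\xi V_X}-e^{-N_h^\xi(V_X+\psi)}\Big)dw\ \ge\ c\int_\Delta m_h\psi\,dw\ \ge\ c'h .$$
The first inequality uses the mean value theorem and the fact that $m_h\psi\ge0$. The second is (12).

For all small $h$, we thus have $D_{\rm conv}(X,Y)\ge c'h/2$ and $\rho\le Ch^{d-1}$. Taking $h$ to be a small multiple of $\varepsilon^{1/(d-1)}$ proves the lower bound. A common rescaling of the coordinates gives unit margins without changing $\rho$ or $D_{\rm conv}$. ∎
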